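\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\hxx}{\hat{\mathbf{x}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{A Product Law for the Worst-Case Iteration Count of MINRES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

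\begin{abstract}
Explicit convergence bounds for the minimum residual method (MINRES) usually assume that the spectrum consists of one or two intervals and some outliers. We give a bound that assumes nothing about its shape. Cover the nonzero eigenvalues of a Hermitian matrix by compact pieces, each lying on one side of the origin. We show that the iteration counts of the pieces, taken in exact arithmetic and in the worst case over right-hand sides, combine by multiplication. For positive pieces with a common minimum, the count for the union is at most the product of the counts, and equality can occur. For $k$ pieces of arbitrary signs and positions, with counts $t_1,\dots,t_k$ at a tolerance $\eps\le 1/2$, the tolerance $\eps^m$ is reached in $O(P(m+\log P))$ iterations. Here $P=t_1\cdots t_k\,(7+D/\log(1/\eps))^{k-1}$, and $e^D$ is the largest ratio between the distances of the pieces from the origin. For fixed $k$, the bound has the optimal order whenever $m\ge\log P$. The same order of iterations suffices for the minimum-norm refinement of Liu, Milzarek and Roosta to approximate the pseudo-inverse solution of an inconsistent system to relative error $\eps^m$.
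\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\A\in\C^{d\times d}$ be a nonzero Hermitian matrix, possibly singular and indefinite, and let $\bb\in\C^d$. The least-squares problem
\begin{align}
\label{eq:ls}
\min_{\xx\in\C^d}\|\bb-\A\xx\|^2
\end{align}
has a unique solution of least norm, the pseudo-inverse solution $\xx^+=\A^\dagger\bb$. Liu, Milzarek and Roosta \cite{LMR} showed that $\xx^+$ is obtained from the last iterate of MINRES \cite{PS} by removing its component along the residual. They call this step the minimum-norm (MN) refinement. Their large experiments stop the iteration early, which raises the question of how many iterations a given spectrum requires.

The classical answers concern spectra of particular shapes. An interval $[\alpha,\beta]\subset(0,\infty)$ needs about $\sqrt{\kappa}$ iterations per digit, where $\kappa=\beta/\alpha$. Outliers are treated in \cite{AL}. For two disjoint positive intervals with endpoint ratios $\kappa_1$ and $\kappa_2$, Axelsson's estimate \cite{Ax} is of order $\sqrt{\kappa_1\kappa_2}$ times a logarithm of the ratio of their scales. For two intervals of equal length on opposite sides of the origin, the standard estimate is again of order $\sqrt{\kappa_1\kappa_2}$ \cite[Section 3.1]{Gre}. Unequal lengths already lead to elliptic functions \cite{Fis,Sch}; see also \cite{dBR,WFS}. For one interval and for a symmetric pair, the classical orders are optimal even among randomized matrix-vector algorithms \cite{DEM}. For a general set, the asymptotic rate is given by a Green function \cite{DTT}, and Christiansen, Simon and Zinchenko \cite{CSZ} bound the deviation from this rate at finite degree. These general results are expressed through the potential theory of the whole set, which is seldom explicit.

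In both two-interval estimates, the cost of the union is essentially the product of the costs of its parts. We prove that this holds for arbitrary parts, each on one side of the origin. The parts may interlace, overlap, and contain clusters at any number of scales. In particular, bounds for the positive and for the negative eigenvalues, obtained separately by any method for definite systems, combine into a bound for the indefinite system. To our knowledge, no such principle was available. It does not follow by multiplying the two residual polynomials, because each can be arbitrarily large on the other part.

\textbf{Contributions.} Write $T(E,\eps)$ for the worst-case number of iterations needed to reduce the residual by the factor $\eps$ on a spectral set $E$ (Definition~\ref{def:T}). All results assume exact arithmetic.
\begin{itemize}
\item For positive sets with a common minimum, $T(E_1\cup E_2,\eps)\le T(E_1,\eps)\,T(E_2,\eps)$ (Theorem~\ref{thm:def}).
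\item For two sets on opposite sides of the origin and at the same distance from it, with counts $t_1,t_2$ at a tolerance $\eps\le1/2$, the union reaches the tolerance $\eps^m$ within $t_1t_2(6m+26+12\log(t_1t_2))$ iterations (Theorem~\ref{thm:indef}). Theorem~\ref{thm:main} covers any number of one-signed pieces at any distances from the origin.
\item Up to a factor $11$, these counts also suffice for the relative Euclidean error of the MN refinement, for every $\bb$ (Theorem~\ref{thm:MN} and Corollary~\ref{cor:MN}).
\item The first bound is attained for all values of the counts. For a fixed number of pieces, the general bound has the optimal order in all its parameters, apart from a start-up term that does not depend on $m$ (Theorem~\ref{thm:sharp}). We do not know whether that term is necessary.
\end{itemize}

After fixing notation, we prove the product laws in Section~\ref{sec:product} and apply them to \eqref{eq:ls} in Section~\ref{sec:MN}. Section~\ref{sec:sharp} constructs the extremal spectra, and Section~\ref{sec:concl} lists what remains open.

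\subsection*{Notation and definitions}
The set of nonzero eigenvalues of $\A$ is $\Lambda$. We write $\Pi_t$ for the polynomials $p$ of degree at most $t$ with $p(0)=1$, and $\|p\|_E=\max_{E}|p|$. Logarithms are natural. A \emph{spectral set} is a nonempty compact subset of $\R\setminus\{0\}$. It is \emph{one-signed} if it lies in $(0,\infty)$ or in $(-\infty,0)$.

\begin{definition}
\label{def:T}
For a spectral set $E$ and $0<\eps<1$, let
\[
a(E)=\min_{\lambda\in E}|\lambda|,\qquad \rho_t(E)=\min_{p\in\Pi_t}\|p\|_E,\qquad T(E,\eps)=\min\{t:\rho_t(E)\le\eps\}.
\]
\end{definition}

The count $T(E,\eps)$ is finite, increases with $E$, and is unchanged when $E$ is replaced by $-E$. Taking powers of a polynomial gives $T(E,\eps^m)\le mT(E,\eps)$ for integers $m\ge1$. We use two standard facts.

\begin{fact}[\cite{GG,Jou}]
\label{fact:minimax}
$\rho_t(\Lambda)=\max_{\vv}\min_{p\in\Pi_t}\|p(\A)\vv\|$, where $\vv$ ranges over the unit vectors of $\Range(\A)$.
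\end{fact}

Thus $T(\Lambda,\eps)$ is exactly the number of MINRES iterations needed to reach relative residual $\eps$ for all $\bb\in\Range(\A)$.

\begin{fact}[Alternation]
\label{fact:alt}
Let the spectral set $E$ have at least $t+1$ points. The minimum $\rho_t(E)$ is attained by a real polynomial. A real $p\in\Pi_t$ attains it if and only if there are points $\lambda_0<\dots<\lambda_t$ in $E$ at which $\operatorname{sign}(\lambda)p(\lambda)$ takes the values $\pm\|p\|_E$ alternately.
\end{fact}

This is Chebyshev's theorem for the approximation of $1/\lambda$ with weight $|\lambda|$; see also \cite[Theorem 3.2]{CSZ}.

\section{Product laws for MINRES}
\label{sec:product}

Both constructions below pair every zero belonging to one set with every zero belonging to the other, and let each pair contribute one unit of degree. For sets of the same sign, the unit goes to the larger member of the pair. For opposite signs, it is shared in proportion to the two moduli.

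\subsection{Definite systems}

\begin{theorem}[Product Law for Definite Systems]
\label{thm:def}
Let $E_1,\dots,E_k\subset(0,\infty)$ be spectral sets with the same minimum, and let $0<\eps<1$. Then
\[
T(E_1\cup\dots\cup E_k,\eps)\le T(E_1,\eps)\cdots T(E_k,\eps).
\]
\end{theorem}

\begin{proof}
By induction, it suffices to take $k=2$. Let $a$ be the common minimum and $t_i=T(E_i,\eps)$. Choose
\[
p_1(\lambda)=\prod_{j=1}^{t_1}(1-\lambda/\theta_j),\qquad p_2(\lambda)=\prod_{l=1}^{t_2}(1-\lambda/\eta_l),\qquad \|p_i\|_{E_i}\le\eps .
\]
Replacing a zero $\theta$ by $\max\{|\theta|,a\}$ does not increase $|1-\lambda/\theta|$ for $\lambda\ge a$. We may therefore assume that the zeros lie in $[a,\infty)$, that each list is in increasing order, and, by symmetry, that $\theta_1\le\eta_1$.

For $r>0$, let $p_i^{[r]}\in\Pi_{t_i}$ be obtained from $p_i$ by moving every zero smaller than $r$ to $r$. Comparing factor by factor gives
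\begin{align}
\label{eq:raise}
0\le p_i^{[r]}\le1\quad\text{on }[0,r],\qquad |p_i^{[r]}|\le|p_i|\quad\text{on }[r,\infty).
\end{align}
In particular, $|p_i^{[r]}|\le1$ on $E_i$. Define $q\in\Pi_{t_1t_2}$ by
\[
q(\lambda)=\prod_{j,l}\Big(1-\frac{\lambda}{\max\{\theta_j,\eta_l\}}\Big)=\prod_l p_1^{[\eta_l]}(\lambda)=\prod_j p_2^{[\theta_j]}(\lambda).
\]
Note that $p_2^{[\theta_1]}=p_2$. On $E_2$, the last product gives $|q|\le|p_2|\le\eps$. On $E_1\cap[\eta_1,\infty)$, the middle product and \eqref{eq:raise} give $|q|\le|p_1^{[\eta_1]}|\le|p_1|\le\eps$. On $[a,\eta_1]$, all linear factors lie in $[0,1]$ and decrease, so $0\le q\le p_2(a)\le\eps$, because $a\in E_2$.
\end{proof}

\subsection{Indefinite systems}
\label{sec:indef}

For opposite signs we work with measures first and return to polynomials afterwards. We need the following standard potential theory \cite{Ran,ST}.

Call a spectral set $K$ an \emph{interval system} if it is a finite union of nondegenerate intervals. Let $\mu_K$ be its equilibrium measure and $\omega_K$ its harmonic measure at $0$. Both are probability measures on $K$. Let $g_K(z)$ and $G_K(z,x)$ be the Green functions of $\overline\C\setminus K$ with poles at $\infty$ and at $x$. They are nonnegative, vanish continuously on $K$, and decrease when $K$ grows. Also, $G_K$ is symmetric, and
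\begin{align}
\label{eq:green}
g_K(z)=g_K(0)+\int\log\Big|1-\frac zs\Big|\,d\mu_K(s),\qquad
G_K(z,0)=g_K(0)+\int\log\Big|1-\frac sz\Big|\,d\omega_K(s).
\end{align}
For $K\subset(0,\infty)$ and $r\ge0$, we put
\[
n_K(r)=\int\frac{r}{r+s}\,d\mu_K(s)=r\,\frac{d}{dr}\,g_K(-r).
\]

The first lemma encloses a positive spectral set in an interval system for which these quantities are known.

\begin{lemma}
\label{lem:enclose}
Let $E\subset(0,\infty)$ be a spectral set with minimum $a$, let $0<\eps\le1/2$, and put $t=T(E,\eps)$ and $L=\arccosh(1/\eps)$. There is an interval system $K\supset E$ with minimum $a$ which is the union of $t$ intervals (``bands'') with disjoint interiors, each of $\mu_K$-measure $1/t$, and which satisfies
\[
g_K(0)=\frac Lt,\qquad n_K(a)\ge\frac1{3t}.
\]
\end{lemma}

\begin{proof}
The function $\delta\mapsto\rho_t(E+[0,\delta])$ is nondecreasing on $[0,\infty)$. It is right-continuous because a fixed polynomial is continuous. It is left-continuous at $\delta>0$ because polynomials of degree at most $t$ that are uniformly bounded on an interval have bounded coefficients. It tends to $1$, since $\rho_t([a,a+\delta])$ does. Hence it equals $\eps$ for some $\delta\ge0$.

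Let $p$ be a real minimizer for this $\delta$. Since $\eps>0$, the set $E+[0,\delta]$ has at least $t+1$ points. By Fact~\ref{fact:alt}, $p$ takes every value in $(-\eps,\eps)$ exactly $t$ times between the first and last alternation points. So $K=\{z\in\C:p(z)\in[-\eps,\eps]\}$ is a union of $t$ bands, and $E\subset K\subset[a,\infty)$. For such an inverse image, each band has equilibrium measure $1/t$, and
\[
g_K(x)=t^{-1}\arccosh\big(|p(x)|/\eps\big),\qquad x\in\R\setminus K;
\]
see \cite[Proposition 3.7 and Theorem 3.8]{CSZ}. In particular, $g_K(0)=L/t$.

The zeros $\theta_j$ of $p$ lie in $[a,\infty)$. With $y=\sum_j a/\theta_j$, we have $1/2\ge p(a)\ge1-y$, so $y\ge1/2$. Therefore
\[
t\,n_K(a)=\frac{a|p'(-a)|}{\sqrt{p(-a)^2-\eps^2}}\ge\sum_j\frac{a/\theta_j}{1+a/\theta_j}\ge\frac{y}{1+y}\ge\frac13. \qedhere
\]
\end{proof}

For compactly supported probability measures $\mu,\sigma$ on $(0,\infty)$, define
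\begin{align}
\label{eq:v}
v_{\mu,\sigma}(z)=\iint\Big[\frac{s}{s+r}\log\Big|1-\frac zs\Big|+\frac{r}{s+r}\log\Big|1+\frac zr\Big|\Big]\,d\mu(s)\,d\sigma(r).
\end{align}
This function is subharmonic, vanishes at $0$, and equals $\log|z|+O(1)$ at infinity. It also satisfies $v_{\mu,\sigma}(-z)=v_{\sigma,\mu}(z)$. The next lemma is the main step. It shows that the mass placed on the negative axis is compensated on $K$, wherever that mass lies.

\begin{lemma}
\label{lem:key}
Let $K\subset(0,\infty)$ be an interval system with minimum $a$. Let $\sigma$ be any compactly supported probability measure on $(0,\infty)$, and put $W(x)=\int\frac{x}{x+r}\,d\sigma(r)$. Then, for every $\lambda\in K$,
\[
v_{\mu_K,\sigma}(\lambda)=-\int_0^\lambda g_K(x)W'(x)\,dx\le-\tfrac12\,g_K(0)\,W(a).
\]
\end{lemma}

\begin{proof}
Fix $r,s>0$ and let $w(x)=x/(x+r)$. For $\lambda\ge0$ with $\lambda\ne s$, we claim that
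\begin{align}
\label{eq:kernel}
w(s)\log\Big|1-\frac\lambda s\Big|+(1-w(s))\log\Big(1+\frac\lambda r\Big)
=w(\lambda)\log\Big|1-\frac\lambda s\Big|-\int_0^\lambda\log\Big|1-\frac xs\Big|\,w'(x)\,dx .
\end{align}
The difference of the two sides vanishes at $\lambda=0$ and extends continuously to $\lambda=s$. Elsewhere its derivative is zero, because
\[
\frac{w(s)}{\lambda-s}+\frac{1-w(s)}{\lambda+r}=\frac{\lambda}{(\lambda-s)(\lambda+r)}=\frac{w(\lambda)}{\lambda-s}.
\]
This proves \eqref{eq:kernel}.

Integrate \eqref{eq:kernel} against $d\mu_K(s)\,d\sigma(r)$. Fubini's theorem applies, since $\int|\log|1-x/s||\,d\mu_K(s)$ is bounded for $x\in[0,\lambda]$. By \eqref{eq:green} and $W(0)=0$,
\begin{align*}
v_{\mu_K,\sigma}(\lambda)&=W(\lambda)\big(g_K(\lambda)-g_K(0)\big)-\int_0^\lambda\big(g_K(x)-g_K(0)\big)W'(x)\,dx\\
&=W(\lambda)g_K(\lambda)-\int_0^\lambda g_K(x)W'(x)\,dx.
\end{align*}
For $\lambda\in K$ the first term vanishes, which gives the identity.

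The function $W$ is increasing and concave. The function $g_K$ is nonnegative, and it is concave on $[0,a]$ with $g_K(a)=0$. Hence
\[
\int_0^\lambda g_KW'\,dx\ge g_K(0)\int_0^a\Big(1-\frac xa\Big)W'(x)\,dx=\frac{g_K(0)}a\int_0^aW\,dx\ge\tfrac12\,g_K(0)W(a). \qedhere
\]
\end{proof}

Taking $\sigma$ to be a point mass gives a bound on the Green function in the gaps.

\begin{lemma}
\label{lem:gap}
If $K\subset(0,\infty)$ is an interval system and $x\in(0,\infty)\setminus K$, then
\[
\mu_K([0,x])\,G_K(x,0)\le2g_K(0).
\]
\end{lemma}

\begin{proof}
Let
\[
u(z)=\int\frac{s}{s+x}\log\Big|1-\frac zs\Big|\,d\mu_K(s)+n_K(x)\log\Big|1-\frac zx\Big|.
\]
Since $|1-\lambda/x|\le1+\lambda/x$ for $\lambda>0$, Lemma~\ref{lem:key} with $\sigma=\delta_x$ gives $u\le0$ on $K$. The function $u+n_K(x)G_K(\cdot,x)-g_K$ is harmonic on $\overline\C\setminus K$, because its singularities at $x$ and at $\infty$ cancel. It is upper semicontinuous and nonpositive at the points of $K$. By the maximum principle it is nonpositive at $0$, that is, $n_K(x)G_K(0,x)\le g_K(0)$. Finally, $n_K(x)\ge\mu_K([0,x])/2$.
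\end{proof}

To return to polynomials, we use a form of the Totik--Widom bound of Christiansen, Simon and Zinchenko \cite{CSZ}. The short proof below follows their idea.

\begin{lemma}
\label{lem:TW}
For an interval system $K$ and $N\ge2$,
\[
\arccosh\frac1{\rho_N(K)}\ge(N-1)\,g_K(0)-\sum_J\sup_{x\in J}G_K(x,0),
\]
where $J$ ranges over the components of $\R\setminus K$ that do not contain $0$.
\end{lemma}

\begin{proof}
Let $\rho=\rho_N(K)\in(0,1)$. Let $q$ be a real minimizer, with degree $n$ and alternation points $\lambda_0<\dots<\lambda_N$. Fix $y\in(-\rho,\rho)$. Between consecutive alternation points of the same sign, $q-y$ has an odd number of zeros, and there are at least $N-1$ such pairs. Between the pair that encloses $0$, if there is one, it has an even number. It follows that $n\ge N-1$ and that all zeros $z_1,\dots,z_n$ of $q-y$ are real. Moreover, each $J$ contains at most one of them, and the component containing $0$ contains none.

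Since $\prod_i(1-s/z_i)=(q(s)-y)/(1-y)$, formula \eqref{eq:green} gives
\[
\sum_J\sup_J G_K(\cdot,0)\ge\sum_{i=1}^nG_K(z_i,0)=n\,g_K(0)+\int\log|q(s)-y|\,d\omega_K(s)-\log(1-y).
\]
Put $y=\rho\cos\phi$ and average over $\phi\in(0,\pi)$. The average of $\log|w-\rho\cos\phi|$ is $\log(\rho/2)$ for $w\in[-\rho,\rho]$, and it is $\log(\rho/2)+\arccosh(1/\rho)$ for $w=1$. So the right-hand side averages to $n\,g_K(0)-\arccosh(1/\rho)$.
\end{proof}

\begin{theorem}[Product Law for Indefinite Systems]
\label{thm:indef}
Let $E_1,E_2\subset(0,\infty)$ be spectral sets with the same minimum, let $0<\eps\le1/2$, and put $t_i=T(E_i,\eps)$. For every integer $m\ge1$,
\[
T\big(E_1\cup(-E_2),\eps^m\big)\le t_1t_2\big(6m+26+12\log(t_1t_2)\big).
\]
\end{theorem}

\begin{proof}
Let $a$ be the common minimum, let $K_i\supset E_i$ and $L$ be as in Lemma~\ref{lem:enclose}, and put $K=K_1\cup(-K_2)$. Let $v=v_{\mu_{K_1},\mu_{K_2}}$ and $\gamma=L/(6t_1t_2)$. By Lemmas~\ref{lem:enclose} and~\ref{lem:key},
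\[
v\le-\tfrac12\,g_{K_1}(0)\,n_{K_2}(a)\le-\gamma\qquad\text{on }K_1.
\]
By the symmetry of \eqref{eq:v}, also $v\le-\gamma$ on $-K_2$. The function $v+\gamma-g_K$ is harmonic on $\overline\C\setminus K$, and it is upper semicontinuous and nonpositive at the points of $K$. The maximum principle, evaluated at $0$, yields
\[
g_K(0)\ge\frac{L}{6t_1t_2}.
\]

Each component $J\subset(0,\infty)$ of $\R\setminus K$ lies to the right of exactly $j$ bands of $K_1$, where $1\le j\le t_1$, and different components have different $j$. On such a component, Lemma~\ref{lem:gap} gives
\[
G_K(x,0)\le G_{K_1}(x,0)\le\frac{2L/t_1}{j/t_1}=\frac{2L}{j}.
\]
The same argument applies on the negative axis. The sum in Lemma~\ref{lem:TW} is therefore at most $2L(2+\log(t_1t_2))$, and
\[
\arccosh\frac1{\rho_N(K)}\ge L\Big(\frac{N-1}{6t_1t_2}-4-2\log(t_1t_2)\Big).
\]
For $N=1+\lceil6t_1t_2(m+4+2\log(t_1t_2))\rceil$, the right-hand side is at least $mL$. Since $\cosh(mL)\ge(\cosh L)^m=\eps^{-m}$, we get $\rho_N(K)\le\eps^m$. This $N$ does not exceed the stated bound.
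\end{proof}

\subsection{Pieces at different distances from the origin}

To remove the assumption of a common distance, we adjoin one point to each piece. The following lemma keeps the cost of doing so independent of the largest eigenvalue. It is used again in Section~\ref{sec:MN}.

\begin{lemma}
\label{lem:damp}
If $E$ is a spectral set and $\rho_t(E)\le1/2$, there is $u\in\Pi_{t-1}$ such that $|\lambda u(\lambda)|\le14\,a(E)$ on $E$.
\end{lemma}

\begin{proof}
Write $a=a(E)$, and let $p(\lambda)=\prod_{j=1}^t(1-h_j\lambda)$ satisfy $\|p\|_E\le1/2$. Replacing $h_j$ by its real part does not increase $|p|$ on $\R$, so we may take all $h_j$ real. Put $s=\sum_jh_j$ and $S=(s^2+\sum_jh_j^2)^{1/2}$.

Suppose that $Sa\le1/2$, and take $\lambda\in E$ with $|\lambda|=a$. The inequality $\log(1-x)\ge-x-x^2$, valid for $|x|\le1/2$, gives
\[
\log p(\lambda)\ge-|s|a-\big(\tfrac14-s^2a^2\big)\ge-\tfrac12 .
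\]
This contradicts $|p(\lambda)|\le1/2$. Hence $S>1/(2a)$.

Since $(1+s\lambda)p(\lambda)=1-S^2\lambda^2/2+O(\lambda^3)$, the function
\[
u(\lambda)=\frac{2\big(1-(1+s\lambda)p(\lambda)\big)}{S^2\lambda^2}
\]
belongs to $\Pi_{t-1}$. On $E$ it satisfies $|\lambda u(\lambda)|\le3/(S^2a)+1/S\le14a$.
\end{proof}

\begin{theorem}[General Product Law]
\label{thm:main}
Let $E_1,\dots,E_k$ be one-signed spectral sets with union $E$. Let $0<\eps\le1/2$, suppose that $T(E_i,\eps)\le t_i$ for integers $t_i$, and define
\begin{align}
\label{eq:P}
D=\log\frac{\max_ia(E_i)}{\min_ia(E_i)},\qquad P=t_1\cdots t_k\Big(7+\frac{D}{\log(1/\eps)}\Big)^{k-1}.
\end{align}
Let $m\ge1$ be an integer.
\begin{enumerate}
\item If all the $E_i$ have the same sign, then $T(E,\eps^m)\le mP$.
\item For arbitrary signs, $T(E,\eps^m)\le P\,(6m+26+12\log P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\ell=\log(1/\eps)$, and order the sets so that $a=a(E_1)$ is the least distance. Fix $i\ge2$, and suppose that $E_i$ is positive. Take $p\in\Pi_{t_i}$ with $\|p\|_{E_i}\le\eps$, and take $u\in\Pi_{t_i-1}$ from Lemma~\ref{lem:damp}. Let $n=1+\lceil(D+\log14)/\ell\rceil$. The polynomial $(1-\lambda/a)\,u(\lambda)\,p(\lambda)^n$ vanishes at $a$, and its modulus on $E_i$ is at most $14e^D\eps^n\le\eps$. Since $\log14<4\ell$,
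\[
T(E_i\cup\{a\},\eps)\le(n+1)\,t_i\le(7+D/\ell)\,t_i .
\]
If $E_i$ is negative, the same holds with $-a$ in place of $a$.

After these enlargements, all $k$ sets are at distance $a$ from the origin, and the product of their counts is at most $P$. Merge the sets of each sign by Theorem~\ref{thm:def}. If only one sign occurs, then $T(E,\eps)\le P$, which implies both claims. Otherwise we are left with two sets of opposite signs whose counts have product at most $P$, and Theorem~\ref{thm:indef} applies.
\end{proof}

\begin{example}
Suppose that $\Lambda\subset[-\kappa_-,-1]\cup[1,\kappa_+]$, except for $n_+$ eigenvalues above $\kappa_+$ and $n_-$ eigenvalues below $-\kappa_-$. On each side, a Chebyshev polynomial times one linear factor per outlier gives a count of at most $t_\pm=n_\pm+\lceil\sqrt{\kappa_\pm}\,\rceil$ at tolerance $1/2$. Theorem~\ref{thm:indef} gives $T(\Lambda,\delta)=O(t_+t_-\log(t_+t_-/\delta))$ for $\delta\le1/2$. The constant is absolute, so the bound does not depend on the positions of the outliers.
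\end{example}

\section{Approximate pseudo-inverse solutions by MN refinement}
\label{sec:MN}

Let $\xx_t$ be the MINRES iterate started from $\xx_0=\zero$. It minimizes the norm of $\rr_t=\bb-\A\xx_t$ over $\mathcal K_t=\operatorname{Span}\{\bb,\A\bb,\dots,\A^{t-1}\bb\}$. Once $\A\rr_t=\zero$, we keep the iterate fixed. The MN refinement of \cite{LMR} is
\[
\hxx_t=\xx_t-\frac{\langle\rr_t,\xx_t\rangle}{\|\rr_t\|^2}\,\rr_t,
\]
where $\langle\xx,\mathbf y\rangle=\xx^*\mathbf y$, and $\hxx_t=\xx_t$ if $\rr_t=\zero$.

The usual passage from residuals to errors costs a factor of the condition number, which does not appear in Section~\ref{sec:product}. The next result avoids it. The test polynomial in its proof is a variant of a device of Nemirovskii \cite{Nem}; see also \cite{Han}.

\begin{theorem}[Iteration Count of the MN Refinement]
\label{thm:MN}
Let $\A\ne\zero$ be Hermitian and let $0<\eps\le1/2$.
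\begin{enumerate}
\item If $t\ge11\,T(\Lambda,\eps)$, then $\|\hxx_t-\xx^+\|\le\eps\|\xx^+\|$ for every $\bb\in\C^d$.
\item If $t<T(\Lambda,\eps)$, there is $\bb\in\Range(\A)$ such that $\|\xx-\xx^+\|>\eps\|\xx^+\|$ for every $\xx\in\mathcal K_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\bb=\A\xx^+$ and $\xx\in\mathcal K_t$, we have $\xx^+-\xx=p(\A)\xx^+$ with $p\in\Pi_t$. So the second claim follows from Fact~\ref{fact:minimax}.

For the first claim, the case $\xx^+=\zero$ is trivial, and we may assume $\|\xx^+\|=1$. Let $a=a(\Lambda)$, and let $\pi$ be the spectral measure of $\xx^+$, a probability measure on $\Lambda$. Write $\xx_t=f(\A)\bb$ and $p(\lambda)=1-\lambda f(\lambda)\in\Pi_t$. The null-space component of $\rr_t=p(\A)\bb$ does not depend on $p$, so $p$ minimizes
\[
R^2=\int\lambda^2|p(\lambda)|^2\,d\pi(\lambda)
\]
over $\Pi_t$. Let $s=f(0)=-p'(0)$. The vectors $\xx_t-s\bb$ and $\bb-\rr_t$ lie in $\A\mathcal K_t$, which is orthogonal to $\rr_t$. Hence $\hxx_t=\xx_t-s\rr_t$. The null-space components cancel in this difference, and therefore
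\begin{align}
\label{eq:err}
\xx^+-\hxx_t=(\mathbf I+s\A)\,p(\A)\,\xx^+,\qquad\|\xx^+-\hxx_t\|\le R/a+|s|R .
\end{align}

We claim that $|s|^3R^2\le1/a$. We may assume $R>0$ and $s\ne0$. All zeros $\theta_j$ of $p$ are then real, since otherwise replacing $1/\theta_j$ by its real part would decrease $R$. After reflecting $\lambda\mapsto-\lambda$ if necessary, $s=\sum_j1/\theta_j>0$. Let $\theta$ be the least positive zero. The polynomial $p(\lambda)(1+\lambda/a)/(1-\lambda/\theta)$ belongs to $\Pi_t$, so the optimality of $p$ gives
\[
R^2=\int\lambda^2\,p(\lambda)^2\,\frac{1+\lambda/a}{1-\lambda/\theta}\,d\pi(\lambda).
\]
The integrand is nonpositive for $\lambda\le-a$ and for $\lambda\ge\theta$. For $a\le\lambda<\theta$, we have $0<1-\lambda/\theta_j\le e^{-\lambda/\theta_j}$ for all $j$, so the integrand is at most
\[
\frac{2\lambda^3}{a}\,e^{1-2s\lambda}\le\frac{27}{4e^2as^3}<\frac1{as^3}.
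\]
This proves the claim. By \eqref{eq:err}, the error is at most $R/a+(R/a)^{1/3}$.

Finally, let $\tau=T(\Lambda,\eps)$. Take $q\in\Pi_\tau$ with $\|q\|_\Lambda\le\eps$, and $u\in\Pi_{\tau-1}$ from Lemma~\ref{lem:damp}. Comparing $p$ with $uq^{10}\in\Pi_t$ gives $R/a\le14\eps^{10}\le\eps^3/8$. The error is thus at most $\eps^3/8+\eps/2\le\eps$.
\end{proof}

\begin{corollary}
\label{cor:MN}
Let $\Lambda\subset E_1\cup\dots\cup E_k$, with $E_i$, $\eps$, $m$ and $P$ as in Theorem~\ref{thm:main}. Then, for every $\bb\in\C^d$,
\[
\|\hxx_t-\A^\dagger\bb\|\le\eps^m\|\A^\dagger\bb\|\qquad\text{whenever}\quad t\ge11P\,(6m+26+12\log P).
\]
If all the $E_i$ have the same sign, $t\ge11mP$ suffices.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:MN} at tolerance $\eps^m$, and bound $T(\Lambda,\eps^m)$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
With a positive semi-definite preconditioner $\mathbf M=\mathbf S\mathbf S^*$, the preconditioned method of \cite{LMR} is MINRES for the reduced problem with matrix $\mathbf S^*\A\mathbf S$ and right-hand side $\mathbf S^*\bb$. Corollary~\ref{cor:MN} applies to that problem and its pseudo-inverse solution. The positive and the negative eigenvalues of a preconditioned matrix can therefore be analyzed separately.
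\end{remark}

\section{Extremal spectra}
\label{sec:sharp}

We now show that the product cannot be replaced by a smaller function of the counts. The examples are built by adding narrow, distant clusters. Each cluster costs its own piece one more iteration, but multiplies the count of the union.

\begin{lemma}
\label{lem:cluster}
Let $F$ be an interval system, $0<\delta<1$, $c>0$, and let $j\ge1$ be an integer. For real $\theta$, put $I_\theta=\theta\cdot[1,1+c|\theta|^{-j}]$. If $|\theta|$ is large enough, then
\[
T(F\cup I_\theta,\delta)\ge(1+1/j)\,T(F,\delta).
\]
\end{lemma}

\begin{proof}
Let $\nu=T(F,\delta)$, and let $n\ge0$ be the largest integer with $jn<\nu$. It suffices to show that $T(F\cup I_\theta,\delta)>\nu+n$ for large $|\theta|$. Suppose instead that, along a sequence with $|\theta|\to\infty$, there are $q_\theta(\lambda)=\sum_ic_i(\theta)\lambda^i\in\Pi_{\nu+n}$ with $|q_\theta|\le\delta$ on $F\cup I_\theta$. The coefficients $c_i(\theta)$ are bounded, because $F$ contains an interval.

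The polynomial $Q(y)=q_\theta(\theta y)$ is bounded by $1$ on $[1,1+c|\theta|^{-j}]$. Markov's inequality gives $Q^{(l)}(1)=O(|\theta|^{jl})$, which is $O(|\theta|^{\nu-1})$ for $0\le l\le n$. The terms of $Q$ of degree less than $\nu$ have coefficients $O(|\theta|^{\nu-1})$. Hence the derivatives of orders $0,\dots,n$ at $y=1$ of
\[
\sum_{i=\nu}^{\nu+n}c_i(\theta)\,\theta^iy^i
\]
are $O(|\theta|^{\nu-1})$. These derivatives determine the $n+1$ coefficients through a fixed linear map, since $y^\nu$ times a nonzero polynomial of degree at most $n$ cannot vanish to order $n+1$ at $1$. So $c_i(\theta)\to0$ for $i\ge\nu$. A subsequence of $q_\theta$ then converges to a polynomial in $\Pi_{\nu-1}$ bounded by $\delta$ on $F$, contradicting the definition of $\nu$.
\end{proof}

\begin{theorem}[Sharpness of the Product Laws]
\label{thm:sharp}
For every $k\ge2$ there is $c_k>0$ with the following property. Let positive integers $t_1,\dots,t_k,m$, numbers $D\ge0$ and $0<\eps\le1/2$, and $k$ signs be given. Then there are finite one-signed spectral sets $E_1,\dots,E_k$ with these signs, with $T(E_i,\eps)\le t_i$, and with the given value of $D$ in \eqref{eq:P}, such that
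\[
T(E_1\cup\dots\cup E_k,\eps^m)\ge\max\{t_1\cdots t_k,\;c_k\,mP\}.
\]
\end{theorem}

\begin{proof}
Put $\ell=\log(1/\eps)$, $\Delta=D/(k-1)$ and $a_i=e^{(i-1)\Delta}$. Let $I_i=\pm a_i[1,1+\eps]$, with the prescribed sign, and let $F=I_1\cup\dots\cup I_k$. We first show that
\begin{align}
\label{eq:base}
T(F,\eps^m)\ge c_k\,m\,(7+D/\ell)^{k-1}.
\end{align}
The Bernstein--Walsh inequality $\rho_N(F)\ge e^{-Ng_F(0)}$ \cite[Theorem 2.2]{CSZ} gives $T(F,\eps^m)\ge m\ell/g_F(0)$. The interval $I_i$ has capacity $\eps a_i/4$, so
\[
g_F(0)\le g_{I_1}(0)\le\log(6/\eps)\le4\ell.
\]
This proves \eqref{eq:base} when $\Delta\le8\ell$, because then $7+D/\ell\le8k$.

Now let $\eta=8\ell/\Delta<1$, so that $\Delta>5$. Put $w_i=\mu_F(I_i)$. We have
\[
\int\log\Big|1-\frac xs\Big|\,d\mu_{I_i}(x)\ge
\begin{cases}
\log(\tfrac23e^\Delta-1)\ge\Delta/2,& s\in I_j,\ j<i,\\
\log(\eps/6)\ge-4\ell,& s\in I_i,\\
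\log(1-\tfrac32e^{-\Delta})\ge-3e^{-\Delta},& s\in I_j,\ j>i.
\end{cases}
\]
Integrate the first formula in \eqref{eq:green}, for the set $F$, against $\mu_{I_i}$. Since $g_F=0$ on $I_i$, we obtain
\[
g_F(0)+\frac\Delta2\sum_{j<i}w_j\le4\ell w_i+3e^{-\Delta},\qquad i=1,\dots,k.
\]
For $i\ge2$ this gives $w_{i-1}\le\eta w_i+2e^{-\Delta}$, and hence $w_1\le\eta^{k-1}+2ke^{-\Delta}$. Also, $e^{-\Delta}\le(k-1)!\,\Delta^{-(k-1)}\le(k-1)!\,\eta^{k-1}$. The case $i=1$ then gives $g_F(0)\le C_k\,\ell\,\eta^{k-1}$, with $C_k$ depending only on $k$. As $7+D/\ell\le8k/\eta$, this proves \eqref{eq:base}.

Next, start from $E_i=I_i$, on which $|1-\lambda/(\pm a_i)|\le\eps$. Suppose that $j<t_i$ and that some $p\in\Pi_j$ has $\|p\|_{E_i}\le\eps$. Take $\theta$ with the sign of $E_i$ and with $|\theta|$ large. Then $p(\lambda)(1-\lambda/\theta)\in\Pi_{j+1}$ is still bounded by $\eps$ on $E_i$. For $c\le1$, its modulus on the interval $I_\theta$ of Lemma~\ref{lem:cluster} is at most $Cc$, where $C$ depends only on $p$. Fix $c\le\min\{1,\eps/C\}$ and add $I_\theta$ to $E_i$. This leaves $a(E_i)$ unchanged. For $|\theta|$ large enough, it multiplies the count of the current union at tolerance $\eps^m$ by at least $(j+1)/j$.

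Doing this for $j=1,\dots,t_i-1$ and for each $i$ in turn gives $T(E_i,\eps)\le t_i$ and
\[
T(E_1\cup\dots\cup E_k,\eps^m)\ge t_1\cdots t_k\;T(F,\eps^m).
\]
The stated bound follows from \eqref{eq:base} and $T(F,\eps^m)\ge1$.

It remains to make the sets finite. Let $N+1$ be the count of the union. Retain in each $E_i$ only the point $\pm a_i$ and those alternation points for degree $N$ on the union that lie in $E_i$. By Fact~\ref{fact:alt}, this does not change $\rho_N$ of the union.
\end{proof}

\begin{remark}
The sets in Theorem~\ref{thm:sharp} are spectra of diagonal matrices, so by Fact~\ref{fact:minimax} the lower bound is realized by actual MINRES runs. With $D=0$, $m=1$ and positive signs, equality holds in Theorem~\ref{thm:def} for all $t_1,\dots,t_k$ and all $\eps\le1/2$. For fixed $k$, the first bound of Theorem~\ref{thm:main} always has the optimal order, and the second has the optimal order whenever $m\ge\log P$.
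\end{remark}

\section{Conclusions}
\label{sec:concl}
We bounded the worst-case iteration count of MINRES on a union of one-signed spectral sets by the counts of the individual sets and their distances from the origin. The counts multiply, and the bounds carry over to the Euclidean error of the MN refinement on singular and inconsistent systems.

Two questions remain open. First, for pieces of opposite signs and $m<\log P$, our upper and lower bounds differ by a factor of order at most $\log P$. This factor enters through Lemma~\ref{lem:TW}, when a measure is replaced by the zeros of a polynomial. Second, a piece with points of both signs must be split before Theorem~\ref{thm:main} applies. We do not know whether the union of two such pieces obeys a product law in their own two counts.

\begin{thebibliography}{99}

\bibitem{Ax} O.~Axelsson. A class of iterative methods for finite element equations. \emph{Comput. Methods Appl. Mech. Engrg.}, 9:123--137, 1976.

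\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 48:499--523, 1986.

\bibitem{dBR} C.~de Boor and J.~R. Rice. Extremal polynomials with application to Richardson iteration for indefinite linear systems. \emph{SIAM J. Sci. Statist. Comput.}, 3:47--57, 1982.

\bibitem{CSZ} J.~S. Christiansen, B.~Simon, and M.~Zinchenko. Asymptotics of Chebyshev polynomials, V. Residual polynomials. arXiv:2008.09669, 2020.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{DTT} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.}, 40:547--578, 1998.

\bibitem{Fis} B.~Fischer. \emph{Polynomial Based Iteration Methods for Symmetric Linear Systems}. Wiley--Teubner, 1996.

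\bibitem{Gre} A.~Greenbaum. \emph{Iterative Methods for Solving Linear Systems}. SIAM, 1997.

\bibitem{GG} A.~Greenbaum and L.~Gurvits. Max-min properties of matrix factor norms. \emph{SIAM J. Sci. Comput.}, 15:348--358, 1994.

\bibitem{Han} M.~Hanke. \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}. Longman, 1995.

\bibitem{Jou} W.~Joubert. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. \emph{SIAM J. Sci. Comput.}, 15:427--439, 1994.

\bibitem{LMR} Y.~Liu, A.~Milzarek, and F.~Roosta. Obtaining pseudo-inverse solutions with MINRES. arXiv:2309.17096, 2023.

\bibitem{Nem} A.~S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. \emph{USSR Comput. Math. Math. Phys.}, 26(2):7--16, 1986.

\bibitem{PS} C.~C. Paige and M.~A. Saunders. Solution of sparse indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.}, 12:617--629, 1975.

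\bibitem{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{ST} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{Sch} K.~Schiefermayr. Estimates for the asymptotic convergence factor of two intervals. \emph{J. Comput. Appl. Math.}, 236, 2011. arXiv:1306.5866.

\bibitem{WFS} A.~Wathen, B.~Fischer, and D.~Silvester. The convergence rate of the minimal residual method for the Stokes problem. \emph{Numer. Math.}, 71:121--134, 1995.

\end{thebibliography}

\end{document}
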